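\documentclass[a4paper,runningheads,envcountsame,envcountsect]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\K}{\mathbb{K}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\pr}{pr}

\begin{document}

\title{Maximal Contranominal Motifs in Lattices:\\
A Tight $N^{\log\log N}$ Bound under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Maximal Contranominal Motifs in Lattices}
\institute{}
\maketitle

\begin{abstract}
Ordinal motifs describe a concept lattice through the scales that occur among its objects. Finding them is NP-complete in general, but standard scales with the heredity property have been expected to be easier. We determine how much easier the contranominal scales are when cost is measured in the number $N$ of concepts of a clarified context. Counting all contranominal motifs takes polynomial time. The exact number of maximal ones, and the least size of a maximal one, can be computed in time $N^{(1+o(1))\log_2\log_2 N}$, although there may be $N^{(1-o(1))\log_2 N}$ maximal motifs. Our main result is a matching lower bound. Under the Strong Exponential Time Hypothesis (SETH), neither quantity can be computed in time $N^{(1-\varepsilon)\log_2\log_2 N}$ for any $\varepsilon>0$, even if the context is reduced and its lattice is part of the input. For nominal, interordinal and crown scales, counting maximal motifs remains NP-hard in this setting.
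\end{abstract}

\section{Introduction}

A concept lattice with hundreds of elements is hard to read as a whole. Hirth, Horn, Stumme and Hanika~\cite{motifs} proposed to read it through \emph{ordinal motifs}, i.e., sets of objects on which the data has the structure of a known scale. They show that finding scale-measures is NP-complete when the scale is arbitrary. They also observe that most standard scales are \emph{hereditary}, so that subsets of motifs are motifs and attention can be restricted to the maximal ones. For each standard scale, their experiment reports the number of motifs, the number of maximal motifs, and the largest size. Their data set has 531 concepts and 2910 contranominal motifs, of which 1498 are maximal. They conclude with the expectation that standard scales admit faster algorithms, or even belong to lower complexity classes.

In terms of the size of the context, little can be gained for contranominal scales. D\"urrschnabel, Koyda and Stumme~\cite{dks} show that finding a largest one is NP-hard. Maximal contranominal motifs correspond to maximal irredundant subhypergraphs, which Boros and Makino~\cite{bm} proved to be NP-hard to generate; see~\cite{ccdv} for recent work on graph classes. However, motifs are meant to explain a lattice that one already has. We therefore measure cost in the number $N$ of concepts of a clarified context. All logarithms are to base two. A contranominal motif has at most $\log N$ objects, so a level-wise search as in \textsc{Titanic}~\cite{titanic}, or the backtracking algorithm of~\cite{dks}, takes time $N^{O(\log N)}$. We are not aware of a better bound for counting maximal motifs, nor of a lower bound in terms of $N$. The follow-up paper~\cite{textual} treats the recognition of a given context as a standard scale, and the covering of lattices by motifs.

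We determine how far this running time can be improved. The first and the third of the above numbers are computable in polynomial time. The second one, the number of maximal contranominal motifs, is computable in time
\[
N^{(1+o(1))\log\log N},
\]
and so is the least size of a maximal motif (Theorem~\ref{thm:upper}). Our main result, Theorem~\ref{thm:lower}, shows that under SETH the leading constant $1$ in the exponent is optimal for both problems. Under the weaker Exponential Time Hypothesis (ETH), both problems are neither polynomial nor NP-hard when the lattice is part of the input. The same bounds hold for the \emph{contranominal influence} of~\cite{dks}. For nominal, interordinal and crown scales, all three numbers stay NP-hard to compute.

We use several known techniques. The polynomial part adapts dynamic programming over unions of neighborhoods, as developed for Boolean-width~\cite{btv} and used for counting by Golovach et al.~\cite{golovach}. The encoding of motifs uses completely separating systems~\cite{spencer}. The first step of the lower bound groups variables, colors the groups and guesses how often each value occurs. It follows Cygan et al.~\cite{cygan} and belongs to the line of slightly superexponential lower bounds of~\cite{lms}. Polynomial interpolation in counting reductions goes back to Valiant~\cite{valiant}. The new ingredients are the observation that about $\log\log N$ concepts decide whether a motif is maximal, and a lattice construction in which all of this information is needed.

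\section{Ordinal Motifs}

This section fixes the notation and states the problem. It closes with an operation on contexts that will supply our examples and our counting reductions.

\subsection{Formal Concept Analysis}

We follow Ganter and Wille~\cite{gw} and write $[n]=\{1,\dots,n\}$. Let $\K=(G,M,I)$ be a finite formal context with set of extents $\Ext(\K)$ and concept lattice $L$. We put $N=|L|$ and denote the least concept by $\bot$. The object concept of $g$ is $\gamma g$, so $g\in A''$ iff $\gamma g\le\bigvee\gamma(A)$. For $H\subseteq G$, the extents of the subcontext $\K[H,M]$ are the sets $A\cap H$ with $A\in\Ext(\K)$.

In all algorithmic statements $\K$ is clarified, hence $|G|,|M|\le N$. The lattice, with its join and meet tables, can then be computed in time $N^{O(1)}$. We call $\K$ \emph{object-reduced} if $g''\setminus\{g\}$ is an extent for every $g\in G$. Deleting duplicate and reducible attributes changes no extent, and turns an object-reduced context into a reduced one. We do this tacitly. In a reduced context the objects correspond to the join-irreducible elements of $L$.

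\subsection{Maximal Motifs}

The standard scales considered here have object set $[n]$. Besides $\emptyset$ and $[n]$, their extents for $n\ge2$ are as follows:
\begin{itemize}
\item \emph{nominal}: the singletons;
\item \emph{interordinal}: the intervals;
\item \emph{crown} ($n\ge3$): the singletons and the cyclically consecutive pairs;
\item \emph{contranominal}: all subsets.
\end{itemize}
We leave aside the ordinal scales, whose motifs are chains.

\begin{definition}[motif, maximal motif]
A set $H\subseteq G$ is a \emph{motif} of a scale family if some bijection maps $H$ to the objects of a scale of the family and $\Ext(\K[H,M])$ onto the extents of that scale. It is \emph{maximal} if no proper superset is a motif of the same family.
\end{definition}

In the language of~\cite{motifs}, motifs are the domains of surjective local full scale-measures. Such maps are injective when $\K$ is clarified. Unless another family is named, \emph{motif} means contranominal motif. Thus $H$ is a motif iff
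\begin{equation}\label{eq:indep}
h\notin(H\setminus\{h\})''\qquad\text{for all }h\in H,
\end{equation}
and we count $\emptyset$ as a motif. Subsets of a motif are motifs, and they have distinct closures. Hence $|H|\le\log N$.

\begin{problem}[Maximal Motifs]\label{prob}
Given a clarified context and its concept lattice,
\begin{enumerate}
\item[(a)] decide whether some maximal motif has at most a given number of objects;
\item[(b)] compute the number of maximal motifs.
\end{enumerate}
\end{problem}

\subsection{Stretching a Context}

We want to multiply motifs without introducing duplicate objects. To this end we replace each object by a chain. Let $\K$ be object-reduced and $r\ge1$. For $g\in G$ and $0\le a\le r$ put
\[
D(g,a)=\bigl((g''\setminus\{g\})\times[r]\bigr)\cup\bigl(\{g\}\times[a]\bigr).
\]
Let $\mathcal C$ consist of the sets $A\times[r]$ with $A\in\Ext(\K)$ and the sets $D(g,a)$ with $1\le a<r$. Note that $D(g,0)$ and $D(g,r)$ are sets of the first kind. We define $\K^{(r)}=(G\times[r],\mathcal C,\in)$.

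\begin{lemma}[Stretching]\label{lem:stretch}
The context $\K^{(r)}$ is object-reduced and has $N+(r-1)|G|\le rN$ concepts. Fix one of the four scale families, and let $\mu_k$ be the number of its maximal motifs in $\K$ with $k$ objects. Then $\K^{(r)}$ has $\sum_k\mu_kr^k$ maximal motifs of this family. The same holds with ``maximal'' omitted throughout.
\end{lemma}

\begin{proof}
We first check that $\mathcal C$ is closed under intersection. The set $D(g,a)\cap(A\times[r])$ equals $D(g,a)$ if $g\in A$, and is of the first kind otherwise. The sets $D(g,a)$ for fixed $g$ are nested. Let $g\ne h$. If $g\in h''$, then $g''$ lies in the extent $h''\setminus\{h\}$, so $D(g,a)\subseteq D(h,b)$. If neither of $g,h$ lies in the closure of the other, then $D(g,a)\cap D(h,b)=D(g,0)\cap D(h,0)$. Hence $\Ext(\K^{(r)})=\mathcal C$. The closure of $(g,a)$ is $D(g,a)$, and removing $(g,a)$ leaves the extent $D(g,a-1)$. So $\K^{(r)}$ is object-reduced.

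Let $\pi$ be the projection to $G$. We claim that for $X\subseteq G\times[r]$ and $h\notin\pi(X)$,
\[
(h,a)\in X''\iff h\in\pi(X)''.
\]
The forward direction holds since $\pi(X)''\times[r]$ is an extent. Conversely, let $h\in\pi(X)''$. Every set of the first kind that contains $X$ contains $(h,a)$. Suppose that $X\subseteq D(g,b)$. If $g\in\pi(X)$, then $h\in g''$ and $h\ne g$. Otherwise $\pi(X)$, and with it $h$, lies in the extent $g''\setminus\{g\}$. In both cases $(h,a)\in D(g,b)$, which proves the claim.

By the claim, if $\pi$ is injective on $Y$, it is an isomorphism between the closure systems induced on $Y$ and on $\pi(Y)$. If instead $Y$ contains $(g,a)$ and $(g,b)$ with $a<b$, then $\{(g,b)\}$ is not closed in $Y$. Such a $Y$ is no motif, because singletons are extents in all four families. Thus the motifs of $\K^{(r)}$ are exactly the injective lifts of motifs $H$ of $\K$. Each $H$ has $r^{|H|}$ lifts, and a lift is maximal iff $H$ is. \qed
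\end{proof}

\section{Heredity and Profiles}

We now turn to algorithms. We first see what heredity yields by itself, and then show how to count maximal motifs without listing them.

\subsection{Counting All Motifs}

An \emph{ordered motif} is a tuple $(h_1,\dots,h_k)\in G^k$ such that
\[
\gamma h_i\not\le c_i:=\bigvee_{j\ne i}\gamma h_j\qquad\text{for all }i\in[k].
\]
Its entries are distinct, and by~\eqref{eq:indep} each motif of size $k$ yields exactly $k!$ ordered motifs. We call $(c_1,\dots,c_k)$ the \emph{profile} of the tuple.

\begin{lemma}[Motifs as Paths]\label{lem:paths}
For $k\le\log N$, the ordered motifs of length $k$ can be counted in time $N^{O(1)}$. The same holds if the profile, the first entry, or both are prescribed.
\end{lemma}

\begin{proof}
Consider the directed multigraph with nodes $(i,p,s)$, where $0\le i\le k$ and $p,s\in L$. For all $i\in[k]$, $g\in G$ and $p,s\in L$ with $\gamma g\not\le p\vee s$, it has an arc
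\[
(i-1,\;p,\;\gamma g\vee s)\longrightarrow(i,\;p\vee\gamma g,\;s)
\]
with label $g$ and value $p\vee s$. Take a path from a node $(0,\bot,\cdot)$ to a node $(k,\cdot,\bot)$, with labels $h_1,\dots,h_k$. Its node in layer $i$ is necessarily
\[
\Bigl(i,\ \bigvee_{j\le i}\gamma h_j,\ \bigvee_{j>i}\gamma h_j\Bigr),
\]
so its $i$-th arc has value $c_i$. Hence these paths correspond bijectively to the ordered motifs. The graph is acyclic and has at most $k|G|N^2$ arcs, so the paths can be counted layer by layer. To prescribe the profile or the first entry, delete the arcs with the wrong value or label. \qed
\end{proof}

In particular, the number of motifs and their largest size are computable in polynomial time.

\begin{proposition}[Scope of Heredity]\label{prop:heredity}
Let $\mu$ be the number of maximal motifs of a clarified context.
\begin{enumerate}
\item[i)] There are at most $N\mu$ motifs, and the maximal ones can be listed in time $N^{O(1)}\mu$.
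\item[ii)] A randomized algorithm estimates $\mu$ within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in $N$ and $1/\varepsilon$.
\item[iii)] There are arbitrarily large reduced contexts with $\mu=N^{(1-o(1))\log N}$.
\end{enumerate}
\end{proposition}

\begin{proof}
i) Each motif lies in a maximal one, which has at most $N$ subsets. By heredity, a depth-first search that adds objects in increasing order visits every motif once, at polynomial cost per motif.

ii) The path counts of Lemma~\ref{lem:paths} give the number of motifs of each size and allow us to sample a motif uniformly. By i), a sample is maximal with probability at least $1/N$. By Chebyshev's inequality, $O(N/\varepsilon^2)$ samples suffice.

iii) Stretch the contranominal scale on $k$ objects with $r=2^k$. By Lemma~\ref{lem:stretch} we get $2^k\le N\le(k+1)2^k$ and $\mu=2^{k^2}$. \qed
\end{proof}

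Consequently, any method that counts maximal motifs by listing them needs time $N^{(1-o(1))\log N}$ in the worst case.

\subsection{Counting Maximal Motifs}

\begin{lemma}[Profiles]\label{lem:profile}
Let $k\ge2$, and let $S_1,\dots,S_k$ be distinct subsets of $[\tau]$ of equal size. Define $\Phi\colon L^\tau\to L^k$ by $\Phi(y)_i=\bigvee_{\nu\in S_i}y_\nu$. Let $(h_1,\dots,h_k)$ be an ordered motif with profile $c$.
\begin{enumerate}
\item[i)] The motif is maximal iff every $g\in G$ satisfies $\gamma g\le c_1\vee c_2$, or satisfies $c_1\vee c_2\le c_i\vee\gamma g$ for some $i$.
\item[ii)] The profile $c$ lies in the image of $\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Put $u=c_1\vee c_2=\bigvee_j\gamma h_j$. The objects of the motif satisfy $\gamma g\le u$. By heredity, the motif is maximal iff no single further object $g$ can be added. By~\eqref{eq:indep}, adding $g$ fails iff $\gamma g\le u$ or $\gamma h_i\le c_i\vee\gamma g$ for some $i$. Since $u=c_i\vee\gamma h_i$, the last inequality is equivalent to $u\le c_i\vee\gamma g$.

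ii) Put $y_\nu=\bigvee\{\gamma h_j\mid\nu\notin S_j\}$. Then $\Phi(y)_i=\bigvee\{\gamma h_j\mid S_i\not\subseteq S_j\}=c_i$. \qed
\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
For a clarified context with $N$ concepts and $k\ge2$, the number $\mu_k$ of maximal motifs with $k$ objects can be computed in polynomial space and time
\[
N^{\log k+\frac12\log\log k+O(1)}.
\]
Both parts of Problem~\ref{prob} can be solved in time $N^{(1+o(1))\log\log N}$.
\end{theorem}

\begin{proof}
We may assume $k\le\log N$. Let $\tau$ be least with $\binom{\tau}{\lfloor\tau/2\rfloor}\ge k$. By Stirling's formula, $\tau=\log k+\frac12\log\log k+O(1)$. Choose distinct sets $S_1,\dots,S_k\subseteq[\tau]$ of size $\lfloor\tau/2\rfloor$. For each $c$ in the image of $\Phi$ that passes the test in Lemma~\ref{lem:profile}~i), count the ordered motifs with profile $c$ by Lemma~\ref{lem:paths}. By Lemma~\ref{lem:profile}, these counts sum to $k!\,\mu_k$.

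It remains to visit each $c$ in the image once without storing the image. Define $\Psi\colon L^k\to L^\tau$ by $\Psi(c)_\nu=\bigwedge\{c_i\mid\nu\in S_i\}$. Both maps are monotone, with $y\le\Psi\Phi(y)$ and $\Phi\Psi(c)\le c$. Hence $\Phi\Psi\Phi=\Phi$, and each $c$ in the image has exactly one preimage $y$ with $y=\Psi\Phi(y)$. We run through $L^\tau$ and process only these $y$. This takes time $N^{\tau+O(1)}$.

Finally, $\mu_0$ and $\mu_1$ are found by inspection, and $\mu_k=0$ for $k>\log N$. \qed
\end{proof}

\section{Hardness of Maximal Motifs}

In this section we show that the exponent of Theorem~\ref{thm:upper} is optimal under SETH. The idea is as follows. With about $m$ attributes there are only about $2^m$ concepts. Yet a motif with $k$ objects can divide these attributes into $k$ labeled parts, which records $m\log k$ bits. We choose $k=m^{1-o(1)}$ and add objects whose only purpose is to test these bits through maximality. The main difficulty is that the added objects form small maximal motifs of their own, unless we prevent this.

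\subsection{Contexts from Set Families}

For a family $G$ of subsets of $M$, consider the context $(G,M,\not\ni)$. An object is thus identified with the set of attributes that it lacks. We have $A''=\{g\in G\mid g\subseteq\bigcup A\}$, so the concepts correspond to the distinct unions of subfamilies. A subfamily $H$ is a motif iff every $h\in H$ has a non-empty \emph{private part}
\[
\pr(h)=h\setminus\bigcup(H\setminus\{h\}).
\]
Given a motif $H$, we call an object $g\notin H$ \emph{covered} if $g\subseteq\bigcup H$, and \emph{blocked} if $\pr(h)\subseteq g$ for some $h\in H$. Then $H$ is maximal iff every object outside $H$ is covered or blocked.

\subsection{The Construction}

\begin{definition}[quota instance]
A \emph{quota instance} consists of the following data.
\begin{itemize}
\item Pairwise disjoint non-empty sets $U_1,\dots,U_\chi$ of \emph{cells} and $Z_1,\dots,Z_\chi$ of \emph{values}. We write $U$ and $Z$ for their unions, and put $m=|U|$ and $k=|Z|$.
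\item Integers $\beta_z\ge0$ for $z\in Z$, with $\sum_{z\in Z_i}\beta_z=|U_i|$ for every $i$.
\item A non-empty set $\T$ of \emph{patterns}. A pattern is a subset of $\bigcup_iU_i\times Z_i$ with at most one pair from each $U_i\times Z_i$.
\end{itemize}
A \emph{solution} is a map $\psi\colon U\to Z$ with $\psi(U_i)\subseteq Z_i$ for all $i$ and $|\psi^{-1}(z)|=\beta_z$ for all $z$, whose graph contains no pattern.
\end{definition}

We build a set family from a quota instance. Its ground set consists of
\begin{itemize}
\item the cells, the values, and the sets $Q_1=\T\times\{1\}$ and $Q_2=\T\times\{2\}$;
\item new elements $z^*,e_{z,1},e_{z,2}$ for each $z\in Z$;
\item new elements $f_{d,j}$ for $d\in[2]$ and $j\in[k+3]$, and one more element $w$.
\end{itemize}
For $z\in Z_i$ put $A_z=\{z,z^*\}\cup U_i$. The objects are
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{singles}&\{v\}&v\in U\cup Z,\\[2pt]
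\text{blocks}&\{z,z^*\}\cup P&z\in Z_i,\ P\subseteq U_i,\ |P|=\beta_z,\\[2pt]
\text{locks}&A_z\cup\{e_{z,j}\}&z\in Z,\ j\in[2],\\[2pt]
\text{guards}&Q_d&d\in[2],\\[2pt]
\text{seals}&Q_d\cup\{f_{d,j}\}&d\in[2],\ j\in[k+3],
\end{array}
\]
and, for each $T\in\T$, the \emph{test}
\[
t_T=\{w\}\ \cup\bigcup_{(u,z)\in T}(A_z\setminus\{u\})\ \cup\ \bigl((\T\setminus\{T\})\times[2]\bigr).
\]
The blocks encode $\psi$ and the tests check it. The guards and seals will allow at most one test in a small maximal motif. The locks will ensure that using this test saves no other object.

\begin{lemma}[Size of the Lattice]\label{lem:size}
This context is object-reduced and has at most $B:=2^{m+6k+9}(|\T|+1)$ concepts. The context and its lattice can be constructed in time $B^{O(1)}$.
\end{lemma}

\begin{proof}
There are $m+6k+7$ elements outside $Q_1\cup Q_2$. Two different tests together contain $Q_1\cup Q_2$. So the trace of any union of objects on $Q_1\cup Q_2$ is the union of some guards and the trace of at most one test. This leaves at most $4(|\T|+1)$ traces and proves the bound on the number of concepts. The lattice is obtained by closing the family under unions.

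For reducedness, we name an element of each object $g$ that lies in no object properly contained in $g$. For singles, locks and seals take $v$, $e_{z,j}$ and $f_{d,j}$. For a block take $z^*$: any other object containing $z^*$ is a block of the same size, a lock or a test. For a guard take any element: any other object containing it is a seal or a test. For $t_T$ take $w$: any other test contains $(T,1)\notin t_T$. \qed
\end{proof}

\begin{lemma}[Small Maximal Motifs]\label{lem:main}
The context has a maximal motif with at most $k+2$ objects iff the quota instance has a solution.
\end{lemma}

\begin{proof}
$\Leftarrow$: Given a solution $\psi$, let $H$ consist of the two guards and the $k$ blocks $x_z=\{z,z^*\}\cup\psi^{-1}(z)$. These sets are non-empty and pairwise disjoint, so $H$ is a motif and $\pr(h)=h$ for all $h\in H$. The singles and the other blocks are covered. Each lock contains some $x_z$, and each seal contains a guard. Each pattern $T$ has a pair $(u,z)$ with $\psi(u)\ne z$, and then $x_z\subseteq A_z\setminus\{u\}\subseteq t_T$. Hence all locks, seals and tests are blocked, and $H$ is maximal.

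\smallskip
$\Rightarrow$: Let $H$ be a maximal motif with $|H|\le k+2$.

\smallskip
\emph{Step 1: $H$ contains no seal, and for each value it contains both locks or neither.}
Let $g_1=A\cup\{a_1\}$ and $g_2=A\cup\{a_2\}$ be two locks of the same value or two seals of the same guard. Here $a_j$ lies in no object other than $g_j$. Suppose that $g_1\in H$ and $g_2\notin H$. Then $g_2$ is not covered, because of $a_2$. It is not blocked either: we have $a_1\in\pr(g_1)\setminus g_2$, and all other private parts are disjoint from $A\cup\{a_2\}$. This contradicts maximality. In particular, one seal in $H$ would force $k+3$ seals into $H$.

\smallskip
\emph{Step 2: $H$ contains both guards and at most one test.}
The seal $Q_d\cup\{f_{d,1}\}$ is neither in $H$ nor covered. So some $h_d\in H$ has $\pr(h_d)\subseteq Q_d$, and $h_d$ is the guard $Q_d$ or a test.

Suppose that $H$ contains two tests. They cover both guards, so $H$ contains no guard. The only members of $H$ that meet $Q_1\cup Q_2$ are then tests, and a test contains $(T,1)$ iff it contains $(T,2)$. As $\pr(h_1)$ contains some $(T,1)$, it also contains $(T,2)$, a contradiction.

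Hence $H$ contains at most one test. If there is one, its private part contains $w$. It follows that $h_1=Q_1$ and $h_2=Q_2$.

\smallskip
\emph{Step 3: every class $i$ contributes at least $|Z_i|$ further objects.}
Every $v\in U\cup Z$ lies in $\bigcup H$, since otherwise the single $\{v\}$ would be neither covered nor blocked. Let $H_i$ be the set of singles, blocks and locks in $H$ that meet $U_i\cup Z_i$. The sets $H_i$ are pairwise disjoint, and each member of $H_i$ contains at most one value. We claim that $|H_i|\ge|Z_i|$. This is clear if every value of $Z_i$ lies in a member of $H_i$.

Otherwise some $z_0\in Z_i$ lies in no member of $H_i$, and hence lies in the test of $H$. A test contains at most one value of $Z_i$. So all values of $Z_i\setminus\{z_0\}$ lie in members of $H_i$ and not in the test. The lock $A_{z_0}\cup\{e_{z_0,1}\}$ is neither in $H$ nor covered. Thus some $h\in H$ has $\pr(h)\subseteq A_{z_0}$. This $h$ is not the test, whose private part contains $w$, so $h\in H_i$.

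If $h$ contains a value $z$, then $z\ne z_0$, and so $z\notin A_{z_0}$. Hence $z$ is not private to $h$ and lies in another member of $H_i$. Therefore the members of $H_i\setminus\{h\}$ still contain all values of $Z_i\setminus\{z_0\}$. This gives $|H_i|-1\ge|Z_i|-1$, as claimed.

\smallskip
\emph{Step 4: $H$ encodes a solution.}
The guards and the sets $H_i$ already account for $k+2$ objects. So $H$ contains no test, and $|H_i|=|Z_i|$ for all $i$. Every value lies in $\bigcup H$. Thus each $z\in Z_i$ lies in exactly one member $x_z$ of $H_i$, and these are all the members of $H_i$. By Step~1, no $x_z$ is a lock.

Hence $x_z$ is a block or a single, and $P_z=x_z\cap U$ has at most $\beta_z$ elements. The sets $P_z$ with $z\in Z_i$ cover $U_i$, and their quotas sum to $|U_i|$. So they partition $U_i$, and $|P_z|=\beta_z$. Define $\psi(u)=z$ for $u\in P_z$.

Suppose that the graph of $\psi$ contains a pattern $T$. The test $t_T$ is not covered, because of $w$. We show that every member of $H$ has a private element outside $t_T$.
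\begin{itemize}
\item For the guard $Q_d$, take $(T,d)$.
\item For $x_z$, where $z$ does not occur in $T$, take $z$.
\item For $x_z$, where $(u,z)\in T$, take $u\in P_z$. It is not in $t_T$, because $T$ has no other pair from the class of $u$.
\end{itemize}
So $t_T$ is not blocked, which contradicts maximality. Hence $\psi$ is a solution. \qed
\end{proof}

\subsection{The Lower Bound}

We recall the two hypotheses~\cite{ip,ipz}, for deterministic algorithms and formulas with $n$ variables. ETH states that for some $\delta>0$, 3-SAT cannot be solved in time $O(2^{\delta n})$. SETH states that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT cannot be solved in time $O(2^{(1-\varepsilon)n})$.

We use the Sparsification Lemma of Impagliazzo, Paturi and Zane~\cite{ipz}. For all $q$ and $\delta>0$ there is a constant $C$ with the following property. Any $q$-CNF formula can be written, in time $2^{\delta n}n^{O(1)}$, as a disjunction of at most $2^{\delta n}$ $q$-CNF formulas in the same variables, each with at most $Cn$ clauses.

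\begin{theorem}[Lower Bound]\label{thm:lower}
Consider either part of Problem~\ref{prob}, restricted to reduced contexts and with the concept lattice given.
\begin{enumerate}
\item[i)] Under SETH, it cannot be solved in time $O(N^{(1-\varepsilon)\log\log N})$ for any $\varepsilon>0$.
\item[ii)] Under ETH, it cannot be solved in time $N^{o(\log\log N)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $q\ge3$ and $\delta>0$, and take a $q$-CNF formula with $n$ variables, $n$ large. Asymptotic notation refers to $n\to\infty$ with $q$ and $\delta$ fixed.

\smallskip
\emph{Few occurrences.}
Apply the Sparsification Lemma. In each resulting formula, at most $qCn/\log n$ variables occur in more than $\log n$ clauses, and we branch on their truth values. This leaves $2^{(\delta+o(1))n}$ formulas with at most $Cn$ clauses, in which every variable occurs in at most $\log n$ clauses. Let $F$ be one of them, with tautological clauses deleted. We may assume that $F$ has a clause and has no empty clause.

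\smallskip
\emph{Quota instances.}
Put $\ell=\lfloor\log n-4\log\log n\rfloor$. Split the variables into $m=\lceil n/\ell\rceil$ cells of $\ell$ variables each, adding dummy variables where necessary. A cell shares a clause with at most $(q-1)\log^2n$ other cells. Greedy coloring therefore partitions the cells into $\chi\le q\log^2n$ classes $U_i$, such that the cells met by any one clause lie in different classes.

Let $Z_i=\{i\}\times\{0,1\}^\ell$. The maps $\psi$ with $\psi(U_i)\subseteq Z_i$ for all $i$ are then the truth assignments. For each clause, and each choice of values for its cells that falsifies it, put the corresponding pattern into $\T$. Then $\psi$ satisfies $F$ iff its graph contains no pattern. We have
\[
m=(1+o(1))\frac n{\log n},\qquad k=\chi2^\ell\le\frac{qn}{\log^2n},\qquad 1\le|\T|\le Cn^{q+1}.
\]
The quotas are $k$ non-negative integers with sum $m$, so there are at most $2^{m+k}=2^{o(n)}$ choices for them. The formula $F$ is satisfiable iff one of these choices gives a quota instance with a solution.

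\smallskip
\emph{Contexts.}
For each choice, build the context $\K$ of Lemma~\ref{lem:size}. Its bound $B$ satisfies $\log B=(1+o(1))n/\log n$, so the construction takes time $2^{o(n)}$. By Lemma~\ref{lem:main}, one call to an algorithm for part~(a) decides the quota instance.

Given an algorithm for part~(b), we call it on $\K^{(r)}$ for $r=1,\dots,\lfloor\log B\rfloor+1$. By Lemma~\ref{lem:stretch}, the answers are values of the polynomial $\sum_j\mu_jr^j$, whose degree is at most $\log B$. Interpolation yields all $\mu_j$, and we check whether $\mu_j>0$ for some $j\le k+2$.

\smallskip
\emph{Running time.}
In both cases we make $2^{(\delta+o(1))n}$ calls in total, and the remaining work obeys the same bound. Each call concerns a reduced context with at most $\hat B=B(1+\log B)$ concepts. Since $\log\hat B=(1+o(1))n/\log n$, we have
\[
\log\hat B\cdot\log\log\hat B=(1+o(1))\,n.
\]
Hence, for any constant $\eta>0$, an algorithm with running time $O(N^{\eta\log\log N})$ solves $q$-SAT in time $2^{(\eta+\delta+o(1))n}$.

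For i), assume $\varepsilon<1$ and take $\eta=1-\varepsilon$ and $\delta=\varepsilon/2$. This solves $q$-SAT in time $O(2^{(1-\varepsilon/3)n})$ for every $q$, contrary to SETH. For ii), take $q=3$ and let $\eta$ and $\delta$ be arbitrarily small. \qed
\end{proof}

\begin{corollary}[Intermediate Complexity]
Under ETH, neither part of Problem~\ref{prob} is solvable in polynomial time, and neither is NP-hard.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:lower}. The lattice is part of the input, so NP-hardness together with Theorem~\ref{thm:upper} would solve 3-SAT in time $n^{O(\log\log n)}$. \qed
\end{proof}

\section{Applying the Bounds to Other Motif Problems}

\subsubsection*{Contranominal Influence.}
For attribute selection, D\"urrschnabel, Koyda and Stumme~\cite{dks} score each attribute by the maximal contranominal scales in which it takes part. In our terms, the \emph{contranominal influence} of an attribute $a$ is
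\[
\zeta(a)=\sum_{k\ge1}\frac{2^k}{k}\,\mu_k(a),
\]
where $\mu_k(a)$ is the number of maximal motifs of the dual context that have size $k$ and contain $a$.

\begin{corollary}[Contranominal Influence]
In a clarified context, $\zeta(a)$ can be computed in time $N^{(1+o(1))\log\log N}$. Under SETH, it cannot be computed in time $O(N^{(1-\varepsilon)\log\log N})$ for any $\varepsilon>0$, even in reduced contexts.
\end{corollary}

\begin{proof}
Run the algorithm of Theorem~\ref{thm:upper} on the dual context with prescribed first entry $a$. This yields $(k-1)!\,\mu_k(a)$. For the lower bound, sum $\zeta$ over all attributes of the dual of $\K^{(r)}$. Each maximal motif of size $j\ge1$ contributes $2^j$, so the sum is $\sum_{j\ge1}\mu_j(2r)^j$. Now interpolate as in the proof of Theorem~\ref{thm:lower}. \qed
\end{proof}

\subsubsection*{Other Standard Scales.}
The following routine reductions show that the quasi-polynomial behavior does not come from heredity alone. They use the graph contexts of~\cite{motifs,textual}.

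\begin{proposition}[Other Standard Scales]\label{prop:other}
For each of the nominal, interordinal and crown families, computing the largest size of a motif is NP-hard, even for reduced contexts with the lattice given. Counting all motifs, and counting the maximal ones, are NP-hard under Turing reductions in the same setting.
\end{proposition}

\begin{proof}
For a graph $(V,E)$ with $|V|\ge3$, take the context on $V$ whose extents are $\emptyset$, $V$, the singletons and the edges. A set of at least three vertices is a nominal motif iff it is independent. It is a crown motif iff it induces a cycle. After subdividing every edge once, all cycles are induced. So the two problems encode Independent Set and Hamiltonian Cycle, respectively.

For interordinal scales, let $V=\{1,3,\dots,2n-1\}$ with $n\ge2$, and let $\alpha$ be the independence number of the graph. Take the context on $[2n-1]$ whose extents are $\emptyset$, the intervals and the edges. For $|H|\ge2$, the traces of $\emptyset$ and the intervals on $H$ already provide as many extents as the interordinal scale of size $|H|$ has. Hence $H$ is a motif iff every edge inside $H$ joins two consecutive elements of $H$.

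A maximum independent set together with all even numbers is thus a motif of size $\alpha+n-1$. Conversely, let a motif $H$ contain $e$ edges. Then $|H\cap V|\le\alpha+e$. Moreover, $H$ misses an even number between the ends of each of these edges, and these numbers are distinct. So $|H|\le(\alpha+e)+(n-1-e)$, and the largest size is $\alpha+n-1$.

All these contexts are object-reduced and have polynomially many concepts. By Lemma~\ref{lem:stretch}, the number of motifs of $\K^{(r)}$ and the number of its maximal motifs are polynomials in $r$. The degree of each is the largest size of a motif, and it can be found by interpolation. \qed
\end{proof}

\begin{table}[t]
\centering
\caption{Cost of computing the three statistics of~\cite{motifs} for a clarified context whose lattice with $N$ concepts is given. The middle entry for contranominal scales is optimal under SETH.}
\label{tab}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
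\toprule
&contranominal&nominal, interordinal, crown\\
\midrule
number of motifs&$N^{O(1)}$&NP-hard\\
number of maximal motifs&$N^{(1+o(1))\log\log N}$&NP-hard\\
largest size&$N^{O(1)}$&NP-hard\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Conclusion}

Table~\ref{tab} shows how far the computation of motif statistics can be improved once the lattice is known. Contranominal scales do lead to lower complexity, as anticipated in~\cite{motifs}, whereas the hereditary nominal and interordinal scales do not. For maximal contranominal motifs, the exponent drops from $\log N$ to $(1+o(1))\log\log N$, and under SETH it drops no further. The lower bound for counting concerns exact counts only. By Proposition~\ref{prop:heredity}, an analysis that can work with estimates avoids it.

Two questions remain open. First, our lower bound uses motifs whose size grows with $N$. We do not know whether the exponent $\log k+\frac12\log\log k+O(1)$ of Theorem~\ref{thm:upper} is close to optimal for fixed $k$. Second, Lemma~\ref{lem:main} only separates size $k+2$ from larger sizes. It says little about how well the least size of a maximal motif can be approximated in polynomial time.

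\end{document}
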